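\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Deterministic Identification over General Channels:\\ Failure of the Packing Bound and Superactivation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
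For Gaussian and Bernoulli channels, the deterministic identification (DI) capacity is found by counting inputs whose outputs are pairwise distinguishable. We show that for channels with memory this principle can fail completely, even when large errors are allowed. For every large $n$ we construct a channel with $n$ output bits and $2^{(1-o(1))n\log n}$ inputs, any two of which can be told apart with error $2^{-n^{1-o(1)}}$. Yet every DI code with fixed errors $\lambda_1+\lambda_2<1$ has only $2^{o(n\log n)}$ words. Two independent copies of the channel identify all of its inputs. The linearithmic capacity is therefore $0$ for one copy and $1$ for two, with a strong converse in both cases. In the other direction, on any channel, $M$ inputs of sufficiently small pairwise fidelity contain a DI code whose message length, at fixed positive errors, is at least of order $\log M/\log\log M$.
\end{abstract}

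\section{Introduction}
In many communication tasks the receiver has one message in mind and only needs to know whether that message was sent. This is the \emph{identification} problem of Ahlswede and Dueck \cite{AD}. If the encoder may randomise, the number of messages grows doubly exponentially with the block length. If it may not \cite{AC}, each message is a single channel input, and the problem becomes one about the geometry of the output distributions.

\begin{definition}
A \emph{deterministic identification (DI) code} with errors $\lambda_1,\lambda_2$ for a channel $W:\cX\to\cY$ consists of distinct inputs $x_1,\dots,x_N$ and sets $\cD_1,\dots,\cD_N\subset\cY$ such that
\[
 W_{x_i}(\cD_i)\ge 1-\lambda_1,\qquad W_{x_j}(\cD_i)\le\lambda_2\quad(j\ne i).
\]
We write $N(W;\lambda_1,\lambda_2)$ for the largest possible $N$.
\end{definition}

For many channels with continuous input, the message length $\log N$ is \emph{linearithmic}, that is, of order $n\log n$ in the block length $n$ \cite{SPBD,CDBW-finite}. The standard converse is the \emph{packing bound}: the outputs of a DI code are pairwise far apart, so $N$ is at most a packing number. For memoryless channels with finite output, Colomer, Deppe, Boche and Winter \cite{CDBW-finite} showed that this bound gives the capacity within a factor $2$. It is now known to give the exact capacity of Gaussian channels \cite{CDBW-optimal,HB} and of the Bernoulli channel \cite{CDBW-Bernoulli}.

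Our starting point is the rate--reliability analysis of linear Gaussian channels in \cite{CDBW-Gauss}. Its converses, for both symmetric and asymmetric errors, are packing bounds. It concludes that the obstacle to treating further channels is the lack of a general metric in which to pack. The fidelity and the divergences used there are, however, defined for every channel. Do their packing numbers always determine the DI capacity, at least up to a constant factor?

It was noted in \cite[Sect.~III]{CDBW-finite} that a given pairwise distinguishable family need not itself be a code, because each output must also be separated from \emph{mixtures} of the others (see \cite{Watanabe}). This leaves open whether one can always repair the family by discarding words, keeping say $M^c$ out of $M$.

In the present paper we show that one cannot, and we bound how much can be lost.
\begin{itemize}
\item There is a channel with memory whose packing rate in the scale $n\log n$ is $1$ and whose DI capacity is $0$, for all fixed errors with $\lambda_1+\lambda_2<1$. Two copies of it have capacity exactly $1$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:capacity}).
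\item On a second channel with memory and packing rate $1$, requiring $\lambda_1\le2^{-(\log n)^2}$ forces $\log N=O(n)$ for every fixed $\lambda_2<1$ (Theorem~\ref{thm:sanov}).
\item On every channel, $M$ inputs whose pairwise fidelity is below an explicit threshold contain a code with $\log N\ge c\lambda_1\lambda_2\log M/\log\log M-3$ (Theorem~\ref{thm:general}).
\end{itemize}

Superactivation of the DI capacity was discovered in \cite{CDBW-finite}. That example is memoryless, but it rests on the superadditivity of the lower Minkowski dimension and concerns a capacity defined by a limit inferior. In ours the limits exist, the two factors are the same channel, and the errors are arbitrary. Our negative results use memory and make no claim about memoryless channels.

The construction combines several known tools: Reed--Solomon fingerprints \cite{VW}, small-bias hashing \cite{AGHP}, the leftover hash lemma \cite{ILL} and sunflowers \cite{ER}. The random set in Lemma~\ref{lem:labels} plays the role of a somewhere-condenser \cite{BKSSW}.

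\section{Channel model}\label{sec:model}
We impose no product structure. As in \cite{HV}, a general channel is a sequence of channels, one for each block length. The channel $W\otimes W$ maps $(x,x')$ to $W_x\otimes W_{x'}$. Logarithms are to base $2$.

Our main example is a stack of layers. Each layer receives a symbol $t$ from the layer inside it and a \emph{label} from the sender. Usually it forwards $t$, masked by a hash of the label. Occasionally it adds noise from a subspace whose direction encodes $t$. A receiver who knows the label can read $t$ in both cases. However, the second kind of output can be forged by averaging outputs of the first kind over suitable other labels.

Fix an integer $k\ge2^{13}$ and put
\[
 u=16k^2,\qquad w=(4u+11)(u+2)+2u+1\le 5u^2 .
\]
A layer is built from a power $r$ of $2$ and a power $q$ of $r$ satisfying
\begin{equation}\label{eq:qr}
 q\ge r^w,\qquad uk\log q\le r .
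\end{equation}

\emph{Labels.} Let $V=\FF_q^k$. For $v\in V$ put $\alpha(v)=(v_1,\dots,v_{k-1})$ and $\beta(v)=(v_2,\dots,v_k)$. Define
\[
 V_t=\{(f,tf,\dots,t^{k-1}f):f\in\FF_q\}\quad(t\in\FF_r),\qquad
 V_\infty=\{(0,\dots,0,f):f\in\FF_q\}.
\]
These are the solution sets of $\beta(v)=t\alpha(v)$ and of $\alpha(v)=0$. They have $q$ elements each and meet only in $0$. Their union $\Gamma$ has at most $2rq$ elements, and $v\notin\Gamma$ exactly when $\alpha(v),\beta(v)$ are linearly independent over $\FF_r$. A label is a tuple $a=(a_1,\dots,a_u)\in V^u$, whose entries we call \emph{rows}. The layer uses a set $\cA$ of $q^{k^2}$ labels, supplied by Lemma~\ref{lem:labels} below.

\emph{Hash.} Fix $\FF_r$-bases of $V^u$ and of $\FF_q^{k-1}$. Read the coordinates of a vector as the coefficients of a polynomial over $\FF_r$. By \eqref{eq:qr}, its degree is less than $r$. Let $\KK$ be the extension of $\FF_r$ of degree $4u+11$. A \emph{seed} $s=(\zeta,\varphi_0,\dots,\varphi_u)$ consists of a point $\zeta\in\KK$ and $\FF_r$-linear maps $\varphi_j:\KK\to\FF_r$. It defines the $\FF_r$-linear map
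\[
 H_s(a)=\Big(\varphi_0(a(\zeta)),\ \big(\varphi_j(\alpha(a_j)(\zeta)),\,\varphi_j(\beta(a_j)(\zeta))\big)_{j=1}^u\Big)\in\FF_r\times(\FF_r^2)^u .
\]
We call the first component the \emph{payload} and the other $u$ components rows.

\emph{Modes.} A \emph{mode} is a pair $\omega=(J,i)$ with $J\subset[u]$, $|J|<3k$ and $i\in[u]\setminus J$. The number $K$ of modes is at most $u^{3k}$, so
\begin{equation}\label{eq:K}
 k^4K\le k^{7k}.
\end{equation}
Let $\cL_t=\FF_r\cdot(1,t)$ and $\cL_\infty=\FF_r\cdot(0,1)$. For $t\in\FF_r$ let
\[
 Z_{t,\omega}=\FF_r\times Z_1\times\dots\times Z_u,
\]
where $Z_j=\{0\}$ for $j\in J$, $Z_i=\cL_t$, and $Z_j=\FF_r^2$ otherwise.

\emph{One layer.} Given a label $a$ and a symbol $t\in\FF_r$, the layer draws a uniform seed $s$ and outputs $(s,H_s(a)+z)$. Here $z$ is drawn independently of $s$ as follows.
\begin{itemize}
\item With probability $1-1/k$ the layer is \emph{clear}, and $z=(t,0,\dots,0)$.
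\item For each $\omega$, with probability $\theta=1/(kK)$ the layer is in mode $\omega$, and $z$ is uniform on $Z_{t,\omega}$.
\end{itemize}
The receiver is not told which case occurred. We denote the corresponding conditional output laws by $\Phi^{\rm clear}_a(t)$ and $\Phi^\omega_a(t)$. The output alphabet has $r^w$ elements, and we identify it with $\FF_{r^w}$ by any bijection.

\emph{The stack.} Let $\rho$ be a power of $2$, let $S\ge1$, and put $r_\ell=\rho^{2w^{\ell-1}}$. Let $q$ be a power of $r_{S+1}$ with $q\ge r_{S+1}$ and $uk\log q\le r_1$. Then \eqref{eq:qr} holds for $r=r_1,\dots,r_S$. Layer $\ell$ uses $r=r_\ell$ and a label set $\cA_\ell$. The inputs of the stack are
\[
 x=(a^{(1)},\dots,a^{(S)})\in\cA_1\times\dots\times\cA_S,
\]
and there are $M=q^{Sk^2}$ of them. Assign to them distinct polynomials $f_x$ over $\FF_\rho$ of degree at most $\log M$.

On input $x$, the channel draws $\xi\in\FF_\rho$ uniformly and sets $Y_0=(\xi,f_x(\xi))$, viewed as an element of $\FF_{r_1}$. For $\ell=1,\dots,S$, layer $\ell$ turns $Y_{\ell-1}$ into $Y_\ell$, using the label $a^{(\ell)}$ and fresh randomness. The channel output is $Y_S$.

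\section{Preliminaries}
For distributions $P,P'$ with densities $p,p'$, we use the total variation distance $\TV(P,P')=\frac12\int|p-p'|$ and the fidelity $F(P,P')=\int\sqrt{pp'}$. By Cauchy--Schwarz, every set $\cD$ satisfies
\begin{equation}\label{eq:fid}
 F(P,P')\le\sqrt{P(\cD^c)}+\sqrt{P'(\cD)} .
\end{equation}
Conversely, the two errors of the likelihood test sum to $\int\min(p,p')\le F(P,P')$. Let $\Pi(W;\epsilon)$ be the largest number of inputs with pairwise output fidelity at most $\epsilon$. Then \eqref{eq:fid} gives the packing bound
\[
 N(W;\lambda_1,\lambda_2)\le\Pi\big(W;\sqrt{\lambda_1}+\sqrt{\lambda_2}\big).
\]
Our converses use a stronger consequence of the definition. If $x$ is a code word and $P$ is any mixture of the outputs of other code words, then
\begin{equation}\label{eq:mixture}
 \TV(W_x,P)\ge1-\lambda_1-\lambda_2 .
\end{equation}

We also need the computation behind the leftover hash lemma. Let $z^1,\dots,z^R$ be random elements of a finite set $Z$, any two of which coincide with probability $1/|Z|$. Their empirical distribution $\pi$ satisfies $\EE\sum_z(\pi(z)-1/|Z|)^2\le1/R$. Hence
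\begin{equation}\label{eq:lhl}
 \EE\,\TV(\pi,\mathrm{Unif}(Z))\le\tfrac12\sqrt{|Z|/R}.
\end{equation}

The rest of this section concerns one layer, and we put $R=r^{2u+3}$. For $c\in V^u\setminus\{0\}$ let $Z(c)=\FF_r\times Z_1\times\dots\times Z_u$, where $Z_j=\{0\}$ if $c_j=0$, $Z_j=\cL_t$ if $c_j\in V_t\setminus\{0\}$, and $Z_j=\FF_r^2$ if $c_j\notin\Gamma$. Put $Z(0)=\{0\}$. By linearity, $H_s(c)\in Z(c)$ for every seed.

\begin{lemma}\label{lem:hash}
For each $c\in V^u$ there is a set of at most $r^4$ \emph{bad} points of $\KK$ such that, conditioned on any other value of $\zeta$, the vector $H_s(c)$ is uniform on $Z(c)$.
\end{lemma}
\begin{proof}
We may assume $c\ne0$. Call $\zeta$ bad if it is a root of $c$, or of a nonzero polynomial in the $\FF_r$-span of $\alpha(c_j),\beta(c_j)$ for some $j$. There are at most $r(1+ur^2)\le r^4$ such points.

For any other $\zeta$ we have $c(\zeta)\ne0$. Moreover $\alpha(c_j)(\zeta),\beta(c_j)(\zeta)$ satisfy the same $\FF_r$-linear relations as $\alpha(c_j),\beta(c_j)$. A uniform linear functional maps a tuple to a uniform vector among those obeying the tuple's relations. The claim follows because the $\varphi_j$ are independent.
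\end{proof}

Let $t\in\FF_r$ and $\omega=(J,i)$. A set of labels is a \emph{$(t,\omega)$-sunflower} if any two distinct members $a,b$ satisfy
\[
 a_j=b_j\ \ (j\in J),\qquad a_i-b_i\in V_t\setminus\{0\},\qquad a_j-b_j\notin\Gamma\ \ (j\notin J\cup\{i\}).
\]
Equivalently, $Z(a-b)=Z_{t,\omega}$. Sunflowers are what make forgery possible.

\begin{lemma}\label{lem:forge}
Let $\{a,b^1,\dots,b^R\}$ be a $(t,\omega)$-sunflower of size $R+1$. Then for all $t_1,\dots,t_R\in\FF_r$,
\[
 \TV\Big(\frac1R\sum_{\nu=1}^R\Phi^{\rm clear}_{b^\nu}(t_\nu),\ \Phi_a^\omega(t)\Big)\le\frac1r .
\]
\end{lemma}
\begin{proof}
The seed is uniform under both laws. Given $s$, subtract $H_s(a)$ from the output. The second law becomes uniform on $Z_{t,\omega}$. The first becomes the empirical distribution of the points
\[
 z^\nu=H_s(b^\nu-a)+(t_\nu,0,\dots,0)\in Z_{t,\omega}.
\]
The point $\zeta$ is bad for some difference $b^\nu-b^{\nu'}$ with probability at most $\frac12R^2r^4/r^{4u+11}=1/(2r)$. Given any other $\zeta$, Lemma~\ref{lem:hash} shows that $z^\nu-z^{\nu'}$ is uniform on $Z_{t,\omega}$ for $\nu\neq\nu'$. By \eqref{eq:lhl}, the expected distance is then at most $\frac12\sqrt{r^{2u+1}/R}=1/(2r)$.
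\end{proof}

The labels can be chosen so that even a very small subset of them contains sunflowers in every direction.

\begin{lemma}\label{lem:labels}
There is a set $\cA\subset V^u$ of size $q^{k^2}$ with the following property. For every $t\in\FF_r$, every $A\subset\cA$ with $|A|\ge q^{10k}$ contains a $(t,\omega)$-sunflower of size $R+1$ for some mode $\omega$.
\end{lemma}
\begin{proof}
We define a small family of sparse subsets of $V^u$, choose $\cA$ to meet each of them rarely, and show that a sunflower-free set would concentrate in one of them. Densities are relative to $V$ or $V^u$.

\emph{Step 1: containers.} Take any $t\in\FF_r$ and any $J\subset[u]$ with $|J|<3k$. For each $i\notin J$ and each coset $C$ of $V_t$ in $V$, take any set $\cP_{i,C}\subset V^u$ of size at most $R$. Write $\cP_i(v)=\cP_{i,v+V_t}$. For distinct $i,j\notin J$ and $v'\in V$ define
\begin{align*}
 B_i&=\{v\in V: v=b_i\text{ for some }b\in\cP_i(v)\},\\
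 B_{ij}(v')&=\{v\in V: v'-b_j\in\Gamma\text{ for some }b\in\cP_i(v)\}.
\end{align*}
The set $B_i$ has density at most $R/q$. Call $v'$ \emph{popular} for $(i,j)$ if $B_{ij}(v')$ has density greater than $R/q$. Each $v$ lies in $B_{ij}(v')$ for at most $R|\Gamma|$ values of $v'$. So at most $q|\Gamma|\le2rq^2$ values are popular for $(i,j)$.

The \emph{container} of these data is the set of all $a\in V^u$ such that every $i\notin J$ satisfies one of the following:
\begin{itemize}
\item[(i)] $a_i\in B_i$;
\item[(ii)] $a_i\in B_{ij}(a_j)$ for some $j\notin J\cup\{i\}$ such that $a_j$ is not popular for $(i,j)$.
\end{itemize}

To bound its density, record for each $i$ a witness $\sigma(i)$, equal to $i$ in case (i) and to $j$ in case (ii). There are at most $u^u$ maps $\sigma$. Fix one, and consider the graph on $[u]\setminus J$ with edges $\{i,\sigma(i)\}$ for $\sigma(i)\ne i$. Every subgraph has at most as many edges as vertices, so the graph is $3$-colourable. It therefore has an independent set $I$ of size at least $(u-3k)/3\ge u/4$.

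Condition a uniform $a\in V^u$ on its rows outside $I$. The requirements for $i\in I$ become independent, and each has probability at most $R/q$. By \eqref{eq:qr} we have $Ru^4\le\sqrt q$. So every container has density at most
\[
 u^u(R/q)^{u/4}\le q^{-u/8}=q^{-2k^2}.
\]
The logarithm of the number of containers is at most
\[
 \log r+u+uq^{k-1}R(ku\log q+1)\le Ru^4q^{k-1}\log q\le q^k .
\]

\emph{Step 2: choice of $\cA$.} Draw $q^{k^2}$ labels independently and uniformly from $V^u$. Some two of them agree in $3k$ rows with probability at most $q^{2k^2}2^uq^{-3k^2}<\frac12$. Some container holds $q^k$ of them with probability at most $2^{q^k}(q^{k^2}q^{-2k^2})^{q^k}<\frac12$. Fix an outcome $\cA$ in which neither event occurs. In particular, the labels are distinct.

\emph{Step 3: finding a sunflower.} Let $t$ and $A$ be given, and start with $J=\emptyset$. As long as some row $j\notin J$ takes a single value on at least a fraction $q^{-3}$ of $A$, restrict $A$ to that value and add $j$ to $J$. After $3k$ such steps, at least $q^k\ge2$ labels would agree in $3k$ rows. So the process stops with $|J|<3k$ and $|A|\ge q^{k+3}$.

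Suppose that for no $i\notin J$ does $A$ contain a $(t,(J,i))$-sunflower of size $R+1$. Let $\cP_{i,C}$ be an inclusion-maximal $(t,(J,i))$-sunflower in $\{a\in A:a_i\in C\}$. It has at most $R$ elements. Take $a\in A$ and $i\notin J$. By maximality, some $b\in\cP_i(a_i)$ has $b_i=a_i$, or has $a_j-b_j\in\Gamma$ for some $j\notin J\cup\{i\}$.

Thus $a$ lies in the container of these data, unless one of its rows $a_j$ is popular for some $(i,j)$. By the stopping rule, the exceptions form a fraction at most $u^2\cdot2rq^2\cdot q^{-3}\le\frac12$ of $A$. The container therefore holds at least $q^{k+3}/2>q^k$ labels, contradicting Step 2.
\end{proof}

\section{Analysis of Packing and Identification Rates}
We can now state the main result. We prove it in Subsections~\ref{ssec:converse} and~\ref{ssec:two}. Subsection~\ref{ssec:asym} treats asymmetric errors, and Subsection~\ref{ssec:ach} gives the achievability bound for arbitrary channels.

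\begin{theorem}\label{thm:main}
Let $k\ge2^{13}$ and $n$ be integers with $k^{8k}\le\sqrt{\log n}$, and put $E=2^{-k^{8k}}$. There is a channel $W$ with outputs in $\{0,1\}^n$ and with $M$ inputs, where
\[
 n\log n-n\sqrt{\log n}\le\log M\le n\log n,
\]
that has the following properties.
\begin{itemize}
\item[(a)] Every sequence of more than $M^{13/k}$ distinct inputs contains one whose output is within total variation distance $2/k$ of a mixture of the outputs of its predecessors. Consequently
\[
 N(W;\lambda_1,\lambda_2)\le M^{13/k}\quad\text{whenever }\lambda_1+\lambda_2<1-2/k.
\]
\item[(b)] Any two distinct inputs satisfy $F(W_x,W_{x'})\le2^{-nE}$.
\item[(c)] The $M$ words $(x,x)$ form a DI code for $W\otimes W$ with $\lambda_1\le2^{-nE}$ and $\lambda_2\le3/k$.
\end{itemize}
\end{theorem}

The channel is the stack of Section~\ref{sec:model} with
\begin{equation}\label{eq:params}
 S=k^4K,\qquad \log\rho=\lfloor n/(2w^S)\rfloor ,
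\end{equation}
and with $q$ the largest power of $r_{S+1}$ such that $Sk^2\log q\le n\log n$.

Let us check these choices. The output alphabet has size $r_{S+1}\le2^n$. By \eqref{eq:K} we have $Sk^2\le\sqrt{\log n}$, which gives $q\ge r_{S+1}$ and the stated range of $\log M$. Also $9w^S\le1/E\le2^{\sqrt{\log n}}$, so
\begin{equation}\label{eq:rho}
 \log\rho\ge3nE\ge3\sqrt n .
\end{equation}
In particular $uk\log q\le n\log n\le r_1$, as the construction requires.

\subsection{Converse for constant errors}\label{ssec:converse}
A forgery in one layer reproduces only an event of probability $\theta$, which a decoder could afford to reject. We show that in a large code some word can be forged in so many layers that these events together make up almost its whole output distribution.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix the sequence. For a word $x$ in it and a layer $\ell$, consider the words of the sequence that share the outer labels $a^{(\ell+1)},\dots,a^{(S)}$ of $x$. Let $A_\ell(x)$ be the set of their $\ell$-th labels, ordered by first appearance.

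Call layer $\ell$ \emph{exposed} for $x$ if, for every $t\in\FF_{r_\ell}$, the label $a^{(\ell)}$ is the last element of a $(t,\omega)$-sunflower of size $R+1$ in $A_\ell(x)$, for some $\omega$. Here $R=r_\ell^{2u+3}$.

For a fixed $t$, fewer than $q^{10k}$ labels of $A_\ell(x)$ fail this condition. Otherwise the failing labels would contain a sunflower by Lemma~\ref{lem:labels}, and its last element would not fail. So, given the outer labels, at most $r_\ell q^{10k}\le q^{11k}$ values of $a^{(\ell)}$ leave layer $\ell$ unexposed.

Let $m=S/k$. We count the words with fewer than $m$ exposed layers by choosing the set of exposed layers and then the labels from the outside in. There are at most
\[
 2^S\,(q^{k^2})^{m}\,(q^{11k})^S\le q^{13kS}=M^{13/k}
\]
of them. Hence some word $x$ of the sequence has a set $I$ of $m$ exposed layers.

For $\ell\in I$ and $t\in\FF_{r_\ell}$, fix such a sunflower and call its mode $\omega_\ell(t)$. Each of its other $R$ labels is carried by a predecessor of $x$ with the same outer labels as $x$. Define a mixture $P_\ell$ as follows. Draw $t$ from the law of $Y_{\ell-1}$ under input $x$, and send one of the $R$ corresponding predecessors, chosen uniformly.

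Now run the channel on input $x$. Let $\cE_\ell$ be the event that layer $\ell$ is in mode $\omega_\ell(Y_{\ell-1})$. Conditioned on all randomness inside layer $\ell$, this event has probability $\theta$. Therefore the events $\cE_\ell$, $\ell\in I$, are independent, and $\cE_\ell$ is independent of $Y_{\ell-1}$. Given $\cE_\ell$, the law of $Y_\ell$ is thus $\EE_t\,\Phi^{\omega_\ell(t)}_{a^{(\ell)}}(t)$, with $t$ distributed as above.

In the experiment defining $P_\ell$, layer $\ell$ is clear with probability $1-1/k$. Lemma~\ref{lem:forge} holds for all values of the symbols entering that layer, so by convexity it also holds when they are random. The outer layers act identically in the two experiments. We obtain
\begin{equation}\label{eq:onelayer}
 \TV\big(P_\ell,\ W_x(\cdot\mid\cE_\ell)\big)\le\frac1k+\frac1{r_\ell}\le\frac3{2k}.
\end{equation}

On the underlying probability space, the average of the $m$ conditional laws has density $\frac1{m\theta}\sum_{\ell\in I}\mathbf 1_{\cE_\ell}$. This density has mean $1$ and variance at most $1/(m\theta)=1/k^2$. Hence
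\[
 \TV\Big(\frac1m\sum_{\ell\in I}W_x(\cdot\mid\cE_\ell),\ W_x\Big)\le\frac1{2k}.
\]
Together with \eqref{eq:onelayer}, this shows that $\frac1m\sum_{\ell\in I}P_\ell$ is within $2/k$ of $W_x$. The bound on $N$ follows from \eqref{eq:mixture}.
\end{proof}

\subsection{Pairwise separation and superactivation}\label{ssec:two}
The forgery above uses different words for different values of $t$. A single word can forge only a few values, so any two words can be told apart. A single word also tends to forge the same value every time, so a second copy of the channel detects it.

\begin{proposition}\label{prop:sep}
For any stack as in Section~\ref{sec:model}, put $\gamma=\big(2S(u+1)^S+\log M\big)/\rho$. Then $F(W_x,W_{x'})\le3\sqrt\gamma$ for all $x\ne x'$. Moreover the words $(x,x)$ form a DI code for $W\otimes W$ with $\lambda_1\le3\gamma$ and $\lambda_2\le2\gamma+2/k$.
\end{proposition}
\begin{proof}
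\emph{The decoder.} Fix the tested word $x=(a^{(1)},\dots,a^{(S)})$. We define sets $\cT_\ell$ of \emph{valid} values of $Y_\ell$, starting with $\cT_0=\{(\xi,f_x(\xi)):\xi\in\FF_\rho\}$.

For an output $(s,y)$ of layer $\ell$, form the residual $y-H_s(a^{(\ell)})$. The \emph{reading} of its payload is the payload itself. A row has reading $t\in\FF_{r_\ell}$ if it lies in $\cL_t\setminus\{0\}$, and otherwise has no reading. The output is valid if exactly one of the $u+1$ components has a reading in $\cT_{\ell-1}$, and it then \emph{decodes} to that reading. Repeated decoding maps each valid value to an element of $\cT_0$, its \emph{core}.

A component that is uniform on its whole space, $\FF_{r_\ell}$ or $\FF_{r_\ell}^2$, has a valid reading with probability at most the density of $\cT_{\ell-1}$. By induction, $\cT_\ell$ has density at most $(u+1)^\ell/\rho$.

\emph{Accidents.} Let $x'$ be sent, possibly with $x'=x$. In layer $\ell$, let $c$ be the sent label minus the tested label. The residual is $H_s(c)+z$. Condition on $Y_{\ell-1}$, on the mode (or clearness) of the layer, and on a point $\zeta$ that is not bad for $c$. Lemma~\ref{lem:hash} gives the following.
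\begin{itemize}
\item The payload equals $Y_{\ell-1}$ if $c=0$ and the layer is clear. Otherwise it is uniform.
\item Each row is uniform on a subspace of $\FF_{r_\ell}^2$. If the subspace of row $j$ is a line $\cL_t$, then either $t=Y_{\ell-1}$ or $c_j\in V_t\setminus\{0\}$.
\end{itemize}
Call $t\in\FF_{r_\ell}$ a \emph{special slope} of the layer if $c_j\in V_t\setminus\{0\}$ for some $j$. There are at most $u$ special slopes.

Say that an \emph{accident} occurs in the layer if $\zeta$ is bad, or a component that is uniform on its whole space has a valid reading, or a row that is uniform on a line equals $0$. This has probability at most
\[
 \frac1{r_\ell}+\frac{(u+1)^\ell}{\rho}+\frac u{r_\ell}\le\frac{2(u+1)^S}{\rho}.
\]
If $x'\ne x$, we also count the event $Y_0\in\cT_0$ as an accident. It has probability at most $(\log M)/\rho$. In total, an accident occurs with probability at most $\gamma$.

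Without accidents, three facts follow from the description above.
\begin{itemize}
\item[1)] In a layer with $c=0$, the output $Y_\ell$ is valid exactly when $Y_{\ell-1}$ is, and it then decodes to $Y_{\ell-1}$.
\item[2)] In any layer, a valid $Y_\ell$ decodes to $Y_{\ell-1}$ or to a special slope.
\item[3)] In a clear layer with $c\ne0$, the components with a valid reading are exactly the rows $j$ with $c_j\in V_t\setminus\{0\}$ for some $t\in\cT_{\ell-1}$. So the result of decoding depends only on $x$ and $x'$.
\end{itemize}

\emph{Two words.} Let $x'\ne x$, and let $\Xi$ be the set of cores of the valid special slopes of all layers. Then $|\Xi|\le uS$. Let $\cD$ be the set of valid outputs whose core is not in $\Xi$.

If $x$ is sent and there is no accident, the core is $Y_0$ by 1). Since $Y_0$ is uniform on $\rho$ values, $W_x(\cD^c)\le\gamma+uS/\rho\le2\gamma$. If $x'$ is sent and there is no accident, then $Y_0$ is invalid. By 2), a successful decoding must pass through a special slope. Hence $W_{x'}(\cD)\le\gamma$, and \eqref{eq:fid} gives the fidelity bound.

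\emph{Two copies.} Accept $(x,x)$ if both outputs are valid and their cores differ. By 1), the sent word is rejected with probability at most $2\gamma+1/\rho\le3\gamma$.

Suppose instead that $(x',x')$ is sent with $x'\neq x$, and let $\ell$ be the outermost layer in which $x'$ differs from $x$. Except with probability $2\gamma+2/k$, neither copy has an accident and layer $\ell$ is clear in both. By 1) and 3), the two outputs are then both invalid or have the same core. The test rejects in either case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b),(c)]
With the parameters \eqref{eq:params} we have $\gamma\le n^2/\rho$. By \eqref{eq:rho}, $3\gamma\le3\sqrt\gamma\le\rho^{-1/3}\le2^{-nE}$ and $2\gamma\le1/k$. Now apply Proposition~\ref{prop:sep}.
\end{proof}

\begin{corollary}\label{cor:capacity}
There are channels $W_n$ with outputs in $\{0,1\}^n$, and numbers $\epsilon_n=2^{-n^{1-o(1)}}$, such that for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
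\[
 \frac{\log\Pi(W_n;\epsilon_n)}{n\log n}\to1,\qquad
 \frac{\log N(W_n;\lambda_1,\lambda_2)}{n\log n}\to0,\qquad
 \frac{\log N(W_n\otimes W_n;\lambda_1,\lambda_2)}{n\log n}\to1 .
\]
The middle quantity is $O(\log\log\log n/\log\log n)$.
\end{corollary}
\begin{proof}
For large $n$, take the largest $k$ allowed in Theorem~\ref{thm:main}. Then $k=\Theta(\log\log n/\log\log\log n)$ and $E\ge2^{-\sqrt{\log n}}$. Only the upper bound for two copies remains to be shown.

A code for $W_n\otimes W_n$ with more than $M^{1+13/k}$ words has more than $M^{13/k}$ words with the same first coordinate. Apply part (a) to their second coordinates. Tensoring with a common distribution preserves total variation distance, so this contradicts \eqref{eq:mixture} for large $n$.
\end{proof}

The channels $x\mapsto W_x$ and $x\mapsto W_x\otimes W_x$ have the same packing number $M$ at every fidelity threshold $\epsilon\ge\epsilon_n$, but their capacities are $0$ and $1$. Passing to the R\'enyi or hypothesis testing divergences of \cite{CDBW-Gauss} does not improve the converse, since every pair of inputs admits a test with both errors at most $\epsilon_n$.

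\begin{remark}
For every $\delta>0$, Theorem~\ref{thm:main} gives arbitrarily large sets of $M$ unit vectors in $\ell_1$, at mutual distance at least $2-\delta$, in which every sequence longer than $M^\delta$ has a term within $\delta$ of the convex hull of its predecessors. This is a statement about the convexified packing of Artstein, Milman, Szarek and Tomczak-Jaegermann \cite{AMST}, introduced to study duality of metric entropy. The duality conjecture was recently disproved, with a cube as covering body \cite{OAI}. Our sets are not convex, and we make no claim about duality.
\end{remark}

\subsection{Converses in asymmetric error regimes}\label{ssec:asym}
The loss in Corollary~\ref{cor:capacity} grows slowly. It is much larger if one of the two errors must be small. We begin with small $\lambda_1$, the direction of the Sanov regime in \cite{CDBW-Gauss}.

\begin{theorem}\label{thm:sanov}
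There are channels $W_n$ with outputs in $\{0,1\}^n$ and at least $2^{n\log n-n}$ inputs of pairwise fidelity $2^{-\Omega(n/\log^6n)}$ such that, for every fixed $\lambda_2<1$ and all large $n$,
\[
 \log N\big(W_n;2^{-(\log n)^2},\lambda_2\big)\le11n .
\]
\end{theorem}
\begin{proof}
Use the stack with $S=1$, $k=\lceil\log n\rceil$ and $\log\rho=\lfloor n/(2wk^2)\rfloor=\Omega(n/\log^6n)$. Then $k^2\log r_2\le n$. Let $q$ be the largest power of $r_2$ with $k^2\log q\le n\log n$. For large $n$ the conditions of Section~\ref{sec:model} hold, and $\log M\ge n\log n-n$. The fidelity bound is Proposition~\ref{prop:sep}.

As in Subsection~\ref{ssec:converse}, a code with more than $q^{11k}$ words has a word $x$ for which the layer is exposed. Its decoding set $\cD$ satisfies $W_x(\cD\mid\cE_1)\ge1-\lambda_1/\theta$. So \eqref{eq:onelayer} gives
\[
 \lambda_2\ge P_1(\cD)\ge1-\frac{\lambda_1}\theta-\frac3{2k}.
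\]
By \eqref{eq:K}, $1/\theta\le k^{7k}=2^{o((\log n)^2)}$. The right side therefore tends to $1$, a contradiction. Hence $\log N\le11k\log q\le11n$.
\end{proof}

At these errors the additive white Gaussian noise channel still supports linearithmic codes \cite{CDBW-optimal}. For small $\lambda_2$, the direction of the Stein regime, a simpler channel loses a factor proportional to $1/\lambda_2$.

\begin{proposition}\label{prop:stein}
For every integer $k\ge3$ and every sufficiently large prime power $q$, there is a channel with $M=q^k$ inputs of pairwise fidelity at most $k^{-5}$ such that $N\big(W;\frac14,\frac1{15k}\big)\le M^{2/k}$.
\end{proposition}
\begin{proof}
In this proof let $u=k^{13}$, $r=k^{25}$ and $R=16r^u$. The inputs are the words $x\in\FF_q^u$ of a Reed--Solomon code of dimension $k$. Any two agree in fewer than $k$ positions.

The channel draws independent uniform functions $h_1,\dots,h_u:\FF_q\to[r]$ and a set $B\subset[u]$. With probability $\frac12$, the set $B$ is a uniform singleton. Otherwise it contains each position independently with probability $1/k$. The output consists of the functions $h_j$ and a word $y\in[r]^u$. Here $y_j=h_j(x_j)$ for $j\in B$, and the other $y_j$ are independent and uniform.

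To separate $x$ from $x'$, accept if $y_j=h_j(x_j)$ at some position where $x_j\ne x_j'$. The two errors are at most $k/u+(1-1/k)^{u-k}\le2k^{-12}$ and $u/r=k^{-12}$. So \eqref{eq:fid} gives the fidelity bound.

By the Erd\H{o}s--Rado lemma \cite{ER}, any family of more than $u!R^u$ words contains $R+1$ words that all agree on some set $J$ of positions and pairwise differ at every other position. Fix $j$ and apply this to each class of code words with a common value $x_j$. All but $q\,u!R^u$ code words then lie in such a family with $j\in J$. If $q\ge u\cdot u!R^u$, a code with more than $q^2$ words thus has a word $x$ for which this holds for every $j$.

Let $\cD$ be its decoding set. Since $\lambda_1=\frac14$, some $j$ has $W_x(\cD\mid B=\{j\})\ge\frac12$. Take the family for this $j$, and let $P$ be the uniform mixture of its $R$ words other than $x$. As $|J|<k$, the event $B\cap J=\{j\}$ has probability at least $1/(2ek)$.

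Given any such $B$, the hashes of the $R$ words on $B\setminus J$ are independent and uniform. By \eqref{eq:lhl}, $P(\cdot\mid B)$ is within $\frac18$ of $W_x(\cdot\mid B=\{j\})$. Therefore $P(\cD)\ge\frac3{16ek}>\frac1{15k}$, a contradiction.
\end{proof}

\subsection{Achievability over arbitrary channels}\label{ssec:ach}
We finally show that no channel can fall very far below its packing bound.

\begin{theorem}\label{thm:general}
Let $W$ be any channel and let $\lambda_1,\lambda_2,\epsilon\in(0,1)$. Let $\cX_0$ be a set of $M$ inputs with output densities $p_x$ and pairwise fidelity at most $\epsilon$. Put
\[
 I_\infty=\log\int\max_{x\in\cX_0}p_x,\qquad \Lambda=\log\Big(3+\frac{I_\infty}{\log(1/\epsilon)}\Big).
\]
If $\sqrt\epsilon\le(\lambda_1\lambda_2)^2/(38\Lambda)$, then $\cX_0$ contains a DI code with errors $\lambda_1,\lambda_2$ and
\[
 \log N\ge\frac{\lambda_1\lambda_2}{18\Lambda}\log M-3 .
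\]
\end{theorem}
\begin{proof}
Let $N$ be the size of a largest code in $\cX_0$, and let $T=\lfloor17\Lambda/(\lambda_1\lambda_2)\rfloor+1$. Then $T\le18\Lambda/(\lambda_1\lambda_2)$ and $(T+1)\sqrt\epsilon\le\lambda_1\lambda_2/2$. It suffices to show $M<(6N)^T$, so suppose otherwise. Discard the outputs at which all $p_x$ vanish.

We maintain a set $A\subset\cX_0$, a reference function $g$ and a threshold function $\tau$ on the outputs. They define the tests
\[
 \cD_x=\{y:\imath_x(y)\ge\tau(y)\},\qquad \imath_x=\log(p_x/g).
\]
Initially $A=\cX_0$, $\tau\equiv\tau_0:=\log(1/\epsilon)$, and $g=g_0:=\epsilon^22^{-I_\infty}\max_xp_x$. Note that $\int g_0=\epsilon^2$, so $\int\sqrt{p_xg_0}\le\epsilon$ for all $x$.

Suppose $|A|\ge6N$, and let $A'=\{x\in A:W_x(\cD_x)\ge1-\lambda_1\}$. We perform one of two steps.

\emph{Relaxing.} If $|A'|<|A|/2$, replace $A$ by $A\setminus A'$ and $\tau$ by $\max(\tau/2,\tau_0)$.

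\emph{Tightening.} Otherwise, draw an arrow $x\to x'$ between distinct elements of $A'$ whenever $W_{x'}(\cD_x)>\lambda_2$. Let $\Delta$ be the largest out-degree. A set with no arrows is a DI code, so Tur\'an's theorem gives $N\ge|A'|/(2\Delta+1)$. Hence $\Delta\ge1$ and $\Delta\ge|A|/(6N)$. Choose a \emph{pivot} $x^*$ of out-degree $\Delta$, and replace $A$ by its out-neighbours. On $\cD_{x^*}$, replace $g$ by $p_{x^*}$ and double $\tau$.

Each step shrinks $A$ by a factor at most $6N$. So we can perform $T$ steps and end with a nonempty set. Take $x$ in the final set. It was never a pivot, because a pivot is removed when it is used.

At each output, the final $g$ equals $g_0$ or the density of a pivot. Thus $\int\sqrt{p_xg}\le(T+1)\epsilon$. Let $\Omega=\{\imath_x\ge\tau_0\}$, computed with the final $g$. Then
\[
 W_x(\Omega^c)\le\epsilon^{-1/2}\int\sqrt{p_xg}\le\tfrac12\lambda_1\lambda_2 .
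\]
As $g$ only increases, $\imath_x\ge\tau_0$ holds on $\Omega$ throughout the process.

Fix $y\in\Omega$ and follow $\Psi=\imath_x(y)+\tau(y)$. It starts at a value at most $I_\infty+3\tau_0$ and always stays at least $2\tau_0$. It never increases, because a tightening step that raises $\tau(y)$ by $\tau(y)$ also raises $\log g(y)$ by at least $\tau(y)$.

Consider a relaxing step with $y\notin\cD_x$. Then $\tau(y)>\imath_x(y)\ge\tau_0$. Since $\tau(y)/\tau_0$ is a power of $2$, the threshold is halved, and $\Psi$ drops to at most $\frac34\Psi$. This can happen at most $\Lambda/\log\frac43\le\frac52\Lambda$ times.

The word $x$ survived every relaxing step, so $W_x(\Omega\setminus\cD_x)\ge\lambda_1/2$ in each of them. Integrating over $y$ shows that there are at most $5\Lambda/\lambda_1$ relaxing steps.

Since $\tau(y)\le\Psi\le2^\Lambda\tau_0$, the threshold at $y\in\Omega$ is doubled at most $5\Lambda/\lambda_1+\Lambda\le6\Lambda/\lambda_1$ times. The word $x$ also survived every tightening step, so $W_x(\Omega\cap\cD_{x^*})\ge\lambda_2/2$ in each of them. Hence there are at most $12\Lambda/(\lambda_1\lambda_2)$ tightening steps. Altogether $T\le17\Lambda/(\lambda_1\lambda_2)$, a contradiction.
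\end{proof}

Since $I_\infty\le\log M$, we have $\Lambda\le\log(3+\log M)$ under the hypothesis of the theorem. At fixed positive errors with $\lambda_1+\lambda_2<1$, a packing that meets this hypothesis therefore loses at most a factor $O(\log\log M)$ in message length. Corollary~\ref{cor:capacity} shows that the loss can be of order $\log\log\log M/\log\log\log\log M$. So $\Lambda$ cannot be replaced by any function of the errors alone.

The bounds can also be read in terms of the pairwise error exponent. For outputs in $\{0,1\}^n$ and $\epsilon=2^{-nE}$ we have $\Lambda\le\log(3+1/E)$. For small fixed $E$ and large $n$, the worst-case loss thus lies between the orders $\log\log\frac1E/\log\log\log\frac1E$ and $\log\frac1E$.

For the channel of Proposition~\ref{prop:stein} we have $I_\infty\le u\log r$, so $\Lambda=O(\log k)$, and Theorem~\ref{thm:general} applies for large $k$. Its linear dependence on $\lambda_2$ is therefore optimal up to a factor $O(\log(1/\lambda_2))$.

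\section{Conclusions}
We have tested the packing method for deterministic identification on channels with no product structure. For sufficiently well separated inputs and fixed errors, the method always gives the message length up to an iterated logarithm of the packing number. It does not give the capacity, not even up to a constant factor. A channel with memory can have linearithmically many pairwise distinguishable inputs and zero DI capacity at all fixed nontrivial errors. The agreement between packing and identification found for Gaussian channels thus depends on their structure.

The obstruction comes from mixtures of code words, which a packing number does not take into account. In our example a second independent observation defeats these mixtures, and this produces superactivation with a strong converse.

Three limitations should be stated. We have not determined the exact order of the worst-case loss, and the two bounds above remain exponentially far apart. Our channels are designed for the purpose, and the effect appears only at extremely large block lengths. Finally, they are not memoryless, and we do not know whether the same collapse can occur for a stationary ergodic channel.

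\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.
\bibitem{AC} R. Ahlswede and N. Cai, ``Identification without randomization,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, pp.~2636--2642, 1999.
\bibitem{SPBD} M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic identification over channels with power constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~1, pp.~1--24, 2022.
\bibitem{CDBW-finite} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~5, pp.~3373--3396, 2025.
\bibitem{CDBW-optimal} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Optimal codes for deterministic identification over Gaussian channels: closing the capacity gap,'' arXiv:2604.11782, 2026.
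\bibitem{HB} J. E. W. Huffmann and H. Boche, ``Deterministic identification over additive Gaussian channels,'' arXiv:2608.27243, 2026.
\bibitem{CDBW-Bernoulli} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Deterministic identification for Bernoulli channels and related channels with continuous input,'' arXiv:2605.05168, 2026.
\bibitem{CDBW-Gauss} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Rate-reliability tradeoff for deterministic identification over Gaussian channels,'' arXiv:2602.12182, 2026.
\bibitem{Watanabe} S. Watanabe, ``Minimax converse for identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~1, 2022.
\bibitem{VW} S. Verd\'u and V. K. Wei, ``Explicit construction of optimal constant-weight codes for identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~1, pp.~30--36, 1993.
\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' \emph{Random Struct. Algorithms}, vol.~3, no.~3, pp.~289--304, 1992.
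\bibitem{ILL} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. 21st ACM STOC}, 1989, pp.~12--24.
\bibitem{ER} P. Erd\H{o}s and R. Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol.~35, pp.~85--90, 1960.
\bibitem{BKSSW} B. Barak, G. Kindler, R. Shaltiel, B. Sudakov, and A. Wigderson, ``Simulating independence: new constructions of condensers, Ramsey graphs, dispersers, and extractors,'' \emph{J. ACM}, vol.~57, no.~4, 2010.
\bibitem{HV} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.
\bibitem{AMST} S. Artstein, V. Milman, S. J. Szarek, and N. Tomczak-Jaegermann, ``On convexified packing and entropy duality,'' \emph{Geom. Funct. Anal.}, vol.~14, 2004, arXiv:math/0407238.
\bibitem{OAI} OpenAI, ``Counterexamples to the duality conjecture for metric entropy,'' preprint, github.com/openai/math, 2026.
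\end{thebibliography}

\end{document}
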